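# Total-Variation Convergence of Flow Matching at Zero Training Loss in Infinitely Wide Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can drive the flow-matching loss of a wide network to zero on $n$ fixed noise–data pairs. The network then memorizes every pair, and guarantees that rest on an accurate velocity no longer apply. We prove that it can nevertheless generate correct samples in total variation. We consider ReLU networks of any fixed depth in the kernel regime and a fixed dimension $d\ge3$. The target is a Gaussian smoothing of an arbitrary compactly supported law, and there are $N=\lceil n^\gamma\rceil$ training times, with $\gamma>0$ sufficiently small. In the infinite-width limit, with high probability, the velocity error stays bounded away from zero at every training time and the Jacobian error diverges. Yet the deterministic Euler sampler on the training grid, started from fresh noise, has expected total-variation error $\tilde O(N^{-1/6})$. At sufficiently large finite width, the same bound holds for outputs rounded to any prescribed precision. The proof shows that overfitting makes each Euler step strongly expanding, so that the output law is close to that of a Markov chain with small, nearly centered noise.

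## 1 Introduction

Flow matching learns a velocity field by regression and generates samples by integrating it (Lipman et al., 2023; Liu et al., 2023). Its error analyses usually follow the same two stages: bound the velocity error, then propagate it through the ODE (Benton et al., 2024; Zhou and Liu, 2025).

Anonymous (2026) adds the optimizer to this picture. That paper fixes $n$ noise–data pairs and a time grid, shows that gradient descent on a deep ReLU network makes the training loss arbitrarily small, and combines this with a uniform deviation bound. The combination cannot cover a network that interpolates. Its training loss is zero, whereas the population loss of every field is at least the positive conditional variance of the labels.

The evidence about such networks is discouraging. They reproduce their training pairs (Reu et al., 2025), and they can fail badly when the dimension grows with $n$ (Anand et al., 2026). Wasserstein bounds would not settle the matter either, since a generator that only copies its training set is Wasserstein consistent. We defer related work to Appendix A and ask:

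*Can a flow-matching network that has memorized all of its training pairs generate samples that are indistinguishable from new data?*

### 1.1 Contributions

We answer this question affirmatively for infinitely wide ReLU networks of any fixed depth. We assume a fixed $d\ge3$, a Gaussian-smoothed compactly supported target, and $N=\lceil n^\gamma\rceil$ grid times with $\gamma$ small. We keep the fixed-pair loss and the plain Euler sampler, with no early stopping, penalty or sampling noise.

- The trained field sends every training source to its paired target. With high probability it is inaccurate at every time the sampler queries (Theorem 4.1).
- From fresh noise, the output law converges to the target in **total variation** at rate $\tilde O(N^{-1/6})$ (Theorem 5.1). The law is conditional on the training set, so the bound also applies to tests that know the training set.
- Sufficiently wide finite networks satisfy the same bound at any prescribed output precision (Corollary 5.4).

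Existing total-variation analyses of deterministic samplers require a small $L^2$ error together with control of derivatives (Li et al., 2024; Huang et al., 2024). Here both requirements fail, and the large Jacobian is what drives the proof. To our knowledge, this is the first total-variation guarantee for a deterministic sampler whose network is trained to interpolation.

## 2 Preliminaries

**Notation.** We write $a\lesssim b$ for $a\le Cb$. We write $a\lessapprox b$, or $a=\tilde O(b)$, for $a\le C(\log n)^Cb$. Constants may depend on the dimension, the depth, the target and $\gamma$, and $n$ is large. For measures, $\|\cdot\|$ is the total-variation norm, $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|$, and $F_\#$ is push-forward. We put $s=(d+1)/2$.

**Flow matching.** Let $X_0\sim\pi_0=\mathcal N(0,I_d)$ and $X_1\sim\pi_1$ be independent. Set $X_t=(1-t)X_0+tX_1$ and $U=X_1-X_0$. Let $\pi_t$ be the law of $X_t$ and $p_t$ its density. The flow $\Phi_{t,t'}$ of $v^*(x,t)=\mathbb E[U\mid X_t=x]$ carries $\pi_t$ to $\pi_{t'}$.

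**Assumption 2.1 (Smoothed target).** We have $d\ge3$ and $X_1=Y+\sigma G$. Here $\sigma>0$ is fixed, $G$ is standard Gaussian, and $Y$ is independent of $G$ with a compactly supported law $\mu$.

The law $\mu$ may be discrete or supported on a manifold.

**Assumption 2.2 (Grid).** We have $N=\lceil n^\gamma\rceil$ for a fixed $\gamma\in(0,\gamma_0]$. The constant $\gamma_0>0$ is chosen in Appendix D and depends only on $d$, the depth, $\sigma$ and the radius of the support of $\mu$. We set $h=1/N$ and $t_j=jh$.

**Lemma 2.3.** *Let $\tau_t^2=(1-t)^2+\sigma^2t^2$ and $\sigma_t=\sigma/\tau_t$. Uniformly in $t\in[0,1]$:*

1. *Given $Y$, we have $X_t\sim\mathcal N(tY,\tau_t^2I)$, and*
$$U=Y+(\dot\tau_t/\tau_t)(X_t-tY)+\sigma_tG',$$
*where $G'$ is standard Gaussian and independent of $(X_t,Y)$.*
2. *$ce^{-C|x|^2}\le p_t(x)\le C$ and $|\nabla\log p_t(x)|\lesssim1+|x|$.*
3. *Each spatial derivative of $v^*$ of positive order is bounded, and $|v^*|+|\partial_tv^*|\lesssim1+|x|$.*

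*Proof.* Item 1 is Gaussian conditioning, and $\tau_t$ is bounded above and below. Item 2 follows because $Y$ is bounded. Given $X_t=x$, the law of $Y$ is proportional to $\exp((tx\cdot y-t^2|y|^2/2)/\tau_t^2)\,\mu(dy)$. The spatial derivatives of its mean are therefore bounded multiples of cumulants of a bounded variable, and its time derivative is $O(1+|x|)$. ∎

Consequently the maps $\Phi_{t,t'}$ and their inverses have bounded first and second derivatives.

## 3 Learning the Velocity Field

**Training objective.** Draw $n$ independent pairs $(X_0^i,X_1^i)$. Put $X_{ij}=(1-t_j)X_0^i+t_jX_1^i$ and $U_i=X_1^i-X_0^i$. We minimize
$$\mathcal L(\theta)=\frac1{nN}\sum_{i=1}^n\sum_{j=0}^{N-1}|v_\theta(X_{ij},t_j)-U_i|^2 .$$

**Architecture.** Fix $L\ge1$ and a width $m$. For $y=(x,t)$, let $u(y)=(x,t,1)$ and
$$q_0=(W_0u)_+,\qquad q_k=(W_kq_{k-1})_+\quad(1\le k\le L),\qquad v_\theta=m^{-1/4}Bq_L .$$
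The entries of each $W_k$ start as independent $\mathcal N(0,2/m)$ variables, and those of $B\in\mathbb R^{d\times m}$ as independent $\mathcal N(0,1)$ variables. We train $\theta=(W_1,\dots,W_L)$ by full-batch gradient descent, taking the ReLU derivative at zero to be zero.

The choice of trained layers follows Anonymous (2026). We append a constant input, fix the output scale, and omit that paper's projection.

Define angles by $\vartheta_0=\vartheta$ and $\pi\cos\vartheta_{k+1}=\sin\vartheta_k+(\pi-\vartheta_k)\cos\vartheta_k$. Put
$$\kappa(\vartheta)=\sum_{k=1}^L\cos\vartheta_k\prod_{l=k}^L\Big(1-\frac{\vartheta_l}{\pi}\Big),\qquad K(y,y')=|u(y)|\,|u(y')|\,\kappa\big(\angle(u(y),u(y'))\big).$$
Let $\hat v$ be the minimum-norm interpolant of the training set in the reproducing kernel Hilbert space of $K$, taken coordinatewise. Write $f_j=\hat v(\cdot,t_j)$.

**Theorem 3.1 (Limit of gradient descent).** *Fix a training set with distinct inputs. Use step size $\eta_0m^{-1/2}$, where $\eta_0^{-1}=2L\max_{ij}|u(X_{ij},t_j)|^2$. With probability tending to one as $m\to\infty$, gradient descent converges geometrically to parameters $\theta_\infty$ with $\mathcal L(\theta_\infty)=0$. Moreover, $v_{\theta_\infty}\to\hat v$ in probability, uniformly on compact sets.*

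This is a standard type of kernel-limit statement. Appendix C proves the form we need.

## 4 Generalization

As a regression estimate, the trained field fails.

**Theorem 4.1 (Persistent error).** *Under Assumptions 2.1 and 2.2, with probability $1-\tilde O(1/N)$, every $j<N$ satisfies*
$$\|f_j-v^*(\cdot,t_j)\|_{L^2(\pi_{t_j})}\ge c,\qquad \|\nabla f_j\|_{L^2(\pi_{t_j})}\ge c\,n^{1/(2d)} .$$

Since $\nabla v^*$ is bounded, the Jacobian error diverges. The theorem concerns the grid times, which are the only times the sampler queries. We prove it in Appendix F.

## 5 Sampling

The Euler sampler is
$$Z_0\sim\pi_0,\qquad Z_{j+1}=F_j(Z_j),\qquad F_j(x)=x+hf_j(x).$$
Let $\hat\pi$ be the law of $Z_N$ given the training set. If we start instead from $Z_0=X_0^i$, induction gives $Z_j=X_{ij}$ and $Z_N=X_1^i$. Thus every training pair is reproduced exactly.

### 5.1 Error Guarantees

**Theorem 5.1 (Main theorem).** *Under Assumptions 2.1 and 2.2,*
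$$\mathbb E\,\mathrm{TV}(\hat\pi,\pi_1)\le C(\log n)^C\,N^{-1/6}.$$

The proof compares the sampler with a Markov chain. Fix $R=C_0\sqrt{\log N}$, with $C_0$ so large that trajectories of $v^*$ starting in $B(0,2\sqrt{d\log N})$ stay in $B(0,R-1)$.

Suppose we are given laws $Q_{j,z}$ on $\mathbb R^d$ for $j<N$ and $|z|\le R$, and a number $\varsigma>0$. Define
$$\bar X_0\sim\pi_0,\qquad \bar X_{j+1}=\bar X_j+hV_j+h\varsigma G_j,\qquad V_j\sim Q_{j,\bar X_j},$$
where the $G_j$ are independent standard Gaussians. The chain is killed instead of making a step whenever $|\bar X_j|>R$. Let $\rho_j$ be its sub-probability density at time $j$.

**Proposition 5.2 (Overfitting acts as noise).** *There are laws $Q_{j,z}$ and a number $\varsigma=(\log n)^{-C}$, none depending on the training set, with the following properties.*

1. *$\big|\int v\,dQ_{j,z}-v^*(z,t_j)\big|\le h$ and $\int|v|^2dQ_{j,z}\lessapprox1$.*
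2. *If $|\phi(v)|\le|v|^2$ and $|\nabla\phi(v)|\le|v|$, then $\big|\int\phi\,d(Q_{j,z}-Q_{j,z'})\big|\lessapprox|z-z'|^{1/2}+h$.*
3. *$\mathbb E\|\hat\pi-\rho_N\|\le\tilde O(1/N)+(1-\|\rho_N\|)$.*

**Proposition 5.3 (Local limit theorem).** *If $\varsigma=(\log n)^{-C}$ and properties 1 and 2 hold, then $\|\rho_N-\pi_1\|\lessapprox N^{-1/6}$.*

*Proof of Theorem 5.1.* Combine the two propositions with $1-\|\rho_N\|\le\|\rho_N-\pi_1\|$. ∎

We prove Proposition 5.2 in Appendices D and E, and Proposition 5.3 in Appendix F. The field $f_j$ oscillates with amplitude of order one at the sample spacing $r\approx n^{-1/d}$. Since $r\ll h$, the map $F_j$ stretches each small neighborhood and spreads it smoothly over a region of size $h$. The contributions of distant neighborhoods are nearly independent and average out.

The same labels appear at every time, so successive steps are strongly dependent. We handle this by using the fact that push-forward contracts total variation. It then suffices to analyze each step on a deterministic input density.

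**Corollary 5.4 (Finite width).** *Under Assumptions 2.1 and 2.2, let $\iota>0$ and let $[\cdot]_\iota$ denote rounding to the lattice $\iota\mathbb Z^d$. There is $m_0(n,\iota)$ such that the following holds for all $m\ge m_0$. With probability at least $1-1/N$, gradient descent converges to zero loss and its Euler sampler reproduces every training pair. Its output law $\hat\pi_m$ satisfies*
$$\mathbb E\,\mathrm{TV}([\hat\pi_m]_\iota,[\pi_1]_\iota)\le C(\log n)^CN^{-1/6},$$
*where $C$ does not depend on $\iota$. A run that does not converge is assigned distance one.*

*Proof.* Fix the data. By Theorem 3.1 and continuity of $\hat v$, we have $\hat\pi_m\to\hat\pi$ weakly, in probability. The rounded distance equals $\sum_A(\pi_1(A)-\hat\pi_m(A))_+$, where $A$ ranges over the lattice cells. Their boundaries are $\pi_1$-null. The portmanteau theorem on their interiors and dominated convergence bound this sum by $\mathrm{TV}(\hat\pi,\pi_1)+o_{\mathbb P}(1)$. Now average over the data. ∎

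**Remark 5.5 (Other designs).** The proofs of Theorems 4.1 and 5.1 use only that each time slice is an i.i.d. sample of $(X_{t_j},U)$. The dependence between slices may be arbitrary. They therefore also cover a fresh Gaussian source for every target and time.

## 6 Conclusion and Future Work

**Conclusion.** In the setting above, exact memorization of the training pairs is compatible with total-variation consistency. Neither an accurate velocity nor an accurate Jacobian is necessary for a deterministic sampler.

**Limitations and Future Work.** The exponent $\gamma_0$ is small and is not optimized, so we do not improve the Wasserstein rates known for early-stopped training. The dimension is fixed, the target is smoothed, and sampling uses the training grid. The width $m_0$ is not quantified. Total variation without rounding is proved only at infinite width. Extending it to finite networks would require convergence of their spatial Jacobians, which we do not prove.

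## References

- Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. ICML, 2019.
- E. Anand, A. Wang, M. Soljačić. Gradient-descent based convergence, error analysis, and sampling guarantees for flow matching in deep ReLU networks. arXiv:2612.19301, 2026.
- Anonymous. Gradient-descent based convergence and error analysis of flow matching in deep ReLU networks. Manuscript under review, 2026.
- R. Arcangéli, M. C. López de Silanes, J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. Numer. Math., 2007.
- S. Arora, S. Du, W. Hu, Z. Li, R. Salakhutdinov, R. Wang. On exact computation with an infinitely wide neural net. NeurIPS, 2019.
- A. Barbour, P. Hall. On the rate of Poisson convergence. Math. Proc. Cambridge Philos. Soc., 1984.
- J. Benton, G. Deligiannidis, A. Doucet. Error bounds for flow matching methods. TMLR, 2024.
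- A. Bietti, F. Bach. Deep equals shallow for ReLU networks in kernel regimes. ICLR, 2021.
- T. Farghly, B. Dupuis, A. Durmus, U. Simsekli. Benign overfitting does not occur in diffusion models. arXiv:2607.02671, 2026.
- M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.
- Y. He, Q. Yin, Y. Cao, J. Fan, H. Liu. A theory on flow matching with neural networks. arXiv:2606.10089, 2026.
- D. Z. Huang, J. Huang, Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS, 2018.
- V. Konakov, E. Mammen. Local limit theorems for transition densities of Markov chains converging to diffusions. Probab. Theory Related Fields, 2000.
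- L. Kong, M. Tao. Stochasticity of deterministic gradient descent: large learning rate for multiscale objective function. NeurIPS, 2020.
- A. Lasota, J. Yorke. On the existence of invariant measures for piecewise monotonic transformations. Trans. Amer. Math. Soc., 1973.
- G. Li, Y. Wei, Y. Chi, Y. Chen. A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320, 2024.
- Y. Lipman, R. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. ICLR, 2023.
- X. Liu, C. Gong, Q. Liu. Flow straight and fast. ICLR, 2023.
- F. Narcowich, J. Ward, H. Wendland. Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. Math. Comp., 2005.
- A. Rakhlin, X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. COLT, 2019.
- T. Reu, S. Dromigny, M. Bronstein, F. Vargas. Gradient variance reveals failure modes in flow-based generative models. NeurIPS, 2025.
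- M. Taylor. *Pseudodifferential Operators*. Princeton, 1981.
- R. Urfin, T. Bonnaire, G. Biroli, M. Mézard. Double descent and malign overfitting in diffusion models. arXiv:2609.26392, 2026.
- G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548, 2020.
- Z. Zhou, W. Liu. An error analysis of flow matching for deep generative modeling. ICML, 2025.

**Outline of the Appendix.** Appendix A discusses related work, and Appendix B collects analytic tools. Appendix C treats gradient descent. Appendix D describes the interpolant locally, and Appendix E analyzes one Euler step. Appendix F completes the proofs.

## A Related Work

**Training guarantees for flow matching.** He et al. (2026) obtain a $W_1$ bound for two-layer networks that also receive the source point as input. Anand et al. (2026) obtain the $W_2$ rate $n^{-1/d}$ for deep networks at a specified checkpoint, by tracking the velocity of the empirical target. They also exhibit small training loss with large sampling error when $d$ grows with $n$. We study the endpoint of training in fixed dimension, and in total variation.

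**Overfitting.** Farghly et al. (2026) and Urfin et al. (2026) study harmful overfitting of score losses, particularly when each datum is seen with many noise realizations. We use one source per datum, and our positive result concerns generation rather than the test loss. Inconsistency of kernel interpolation for i.i.d. designs is due to Rakhlin and Zhai (2019), and Haas et al. (2023) extend it to ReLU kernels. We borrow their use of disjoint bumps.

**Techniques.** Kernel limits go back to Jacot et al. (2018); we use ideas from Allen-Zhu et al. (2019) and Arora et al. (2019). Bietti and Bach (2021) determine the spectral decay of deep ReLU kernels. The smoothing of densities by expanding maps is the principle of Lasota and Yorke (1973). Kong and Tao (2020) show that deterministic gradient steps on a multiscale objective can behave stochastically. Proposition 5.3 uses the frozen-coefficient method, as in Konakov and Mammen (2000).

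## B Mathematical Background and Notation

We identify a function $F$ on $\mathbb S^{d+1}$ with $y\mapsto|u(y)|F(u(y)/|u(y)|)$. The slice $t=t_j$ is mapped into a great sphere $\Sigma_j\cong\mathbb S^d$.

For functions supported in, or restricted to, a ball of radius $a$, Euclidean and spherical Sobolev norms agree up to factors polynomial in $1+a$, uniformly in $j$. We only use $a\lesssim\log n$. On bounded balls the factors are constants.

For $D\in\{d,d+1\}$, let $\mathcal K_D$ be the integral operator on $\mathbb S^D$ whose kernel is $\kappa$ of the geodesic distance. The kernel norm is $\|F\|_K^2=\langle\mathcal K_D^{-1}F,F\rangle$. Minimum-norm interpolants have the form $\mathcal K_D\alpha$, where $\alpha$ is a measure on the nodes.

**Lemma B.1.** *The operator $\mathcal K_D$ is positive and is an isomorphism $H^a\to H^{a+D+1}$. Thus $\|\cdot\|_K$ is equivalent to the $H^{(D+1)/2}$ norm. For each $a$ there is $M$ such that every smooth $\zeta$ satisfies*
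$$\|[\mathcal K_D,\zeta]\|_{H^a\to H^{a+D+2}}+\|[\mathcal K_D^{-1},\zeta]\|_{H^a\to H^{a-D}}\lesssim\|\zeta\|_{C^M}.$$

*Proof.* Since $1-\cos\vartheta_1=\frac12\vartheta^2(1+O(\vartheta))$ is analytic in $\vartheta$, the angle $\vartheta_1$ is smooth on $[0,\pi]$. It takes values in $[0,\pi/2]$, and has derivative $1$ at $0$ and $0$ at $\pi$. Hence $\kappa$ is smooth on $[0,\pi]$, with $\kappa'(0)=-L(L+1)/(2\pi)<0$ and $\kappa'(\pi)=0$.

Split $\kappa$ into even and odd parts at each endpoint. The even parts give smooth kernels. The odd part at $0$ gives a classical pseudodifferential operator with principal symbol $c|\xi|^{-D-1}$, where $c>0$, because the Fourier transform of $-|x|$ has this form. The odd part at $\pi$ vanishes to third order. It gives the antipodal map composed with an operator of order $-D-3$. The eigenvalues on harmonics of degree $k$ are therefore
$$c\,(1+k(k+D-1))^{-(D+1)/2}\,(1+O(1/k)).$$

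The function $\kappa$ is a power series in $\cos\vartheta$ with nonnegative coefficients, since it is built from the two arc-cosine kernels by sums, products and composition. The asymptotics force infinitely many positive coefficients of each parity. So all eigenvalues are positive.

Thus $\mathcal K_D^{\pm1}$ is a multiple of $(1-\Delta)^{\mp(D+1)/2}$ plus an operator that is one order lower on every Sobolev space. The commutator bounds follow from the pseudodifferential calculus (Taylor, 1981). ∎

Write $K_x$ for a kernel section. Since $K$ is locally Lipschitz,
$$\|K_x-K_{x'}\|_K^2\lessapprox|x-x'|.\tag{1}$$

**Bumps.** For finitely many nodes $x_i\in\mathbb R^D$, let $\Delta_i$ be the minimum of $1$ and the distance to the nearest other node. Let $0<\delta_i\le\Delta_i$. Fix a smooth $\phi_0$ supported in $B(0,1/2)$ with $\phi_0(0)=1$, and put $b=\sum a_i\phi_0((\cdot-x_i)/\delta_i)$.

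Disjointness gives $\|b\|_{H^k}^2\lesssim\sum|a_i|^2\delta_i^{D-2k}$ for integers $k\ge0$. Interpolation of norms extends this to real $k\ge0$. The minimum-norm interpolant $\mathcal Ia$ of the labels $a_i$ therefore satisfies
$$\|\mathcal Ia\|_K^2\le\|b\|_K^2\lessapprox\sum_i|a_i|^2/\delta_i.\tag{2}$$

**Lemma B.2 (Sampling inequality; Narcowich et al., 2005; Arcangéli et al., 2007).** *Let $B\subset\mathbb R^d$ be a ball of radius $a$. Suppose $\psi\in H^s(B)$ vanishes on a set with fill distance $\varepsilon\le ca$ in $B$. Then*
$$\|\nabla^k\psi\|_{L^2(B)}\lesssim\varepsilon^{s-k}|\psi|_{H^s(B)},\qquad k=0,1,2.$$

The constant is independent of $a$ by scaling. Here we use $s\ge2$.

**Lemma B.3 (Thinning).** *Let $g$ be a minimum-norm interpolant on a slice, with nodes in a ball of radius $O(\log n)$. Delete the nodes independently, with probabilities $p_i\le p\le1/2$, and let $g^-$ interpolate the remaining labels. Then $\mathbb E\|g-g^-\|_K^2\lessapprox p\|g\|_K^2$.*

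*Proof.* For a subset $S$ of the nodes, let $g_S=\sum_{i\in S}\alpha_iK_{x_i}$ be its interpolant and let $\mathcal E(S)=\|g_S\|_K^2$. Compute $\Delta_i$ within $S$. By (1),
$$\mathcal E(S)-\mathcal E(S\setminus i)=|\alpha_i|^2\operatorname{dist}\big(K_{x_i},\operatorname{span}\{K_{x_l}:l\in S\setminus i\}\big)^2\lessapprox\Delta_i|\alpha_i|^2.$$

Let $b$ be the bump function with labels $\Delta_i\alpha_i$ and $\delta_i=\Delta_i$. Then $\langle g_S,b\rangle_K=\sum\Delta_i|\alpha_i|^2$, while $\|b\|_K^2\lessapprox\sum\Delta_i|\alpha_i|^2$ by (2). Cauchy–Schwarz gives $\sum\Delta_i|\alpha_i|^2\lessapprox\mathcal E(S)\le\|g\|_K^2$.

Now use deletion probabilities $ap_i$ with $a\in[0,1]$. Differentiating the multilinear expectation gives
$$-\frac{d}{da}\mathbb E\,\mathcal E(S)=\sum_i\frac{p_i}{1-ap_i}\,\mathbb E\big[\mathbf 1_{i\in S}(\mathcal E(S)-\mathcal E(S\setminus i))\big]\lessapprox p\|g\|_K^2.$$
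Integrate, and use $\|g-g^-\|_K^2=\|g\|_K^2-\|g^-\|_K^2$. ∎

## C Learning the Velocity Field

*Proof of Theorem 3.1.* Let $J(\theta,y)=m^{-1/2}\partial_\theta(Bq_L)$, computed by backpropagation. For output coordinate $a$, its $k$th block is $m^{-1/2}b_kq_{k-1}^\top$. Here $b_k=D_k\tilde b_k$, the matrix $D_k$ contains the gates, $\tilde b_L=B^\top e_a$, and $\tilde b_k=W_{k+1}^\top b_{k+1}$.

We use the master theorem of Yang (2020). At initialization and for finitely many inputs, coordinate averages of polynomially bounded functions of $\sqrt mW_kq_{k-1}$ and $\tilde b_k$ converge to Gaussian expectations. These are computed as though the forward and backward weights were independent. In particular,
$$J(\theta_0,y)J(\theta_0,y')^\top\to\tfrac12K(y,y')I_d.\tag{3}$$

We first make (3) uniform. Fix $y_0$ and $\delta>0$, and suppose $|y-y_0|+\|\theta-\theta_0\|_F\le\delta$. The initial matrices $W_k$ have operator norm at most $3$ with probability tending to one. Hence features and preactivations move by $O(\delta)$.

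A gate can change only if its initial preactivation is at most $\delta^{2/3}m^{-1/2}$ in magnitude, or moves by more than that amount. This concerns a fraction $O(\delta^{2/3})+o(1)$ of the coordinates. By the fourth-moment bound, the initial vector $m^{-1/2}\tilde b_k$ has norm $O(\delta^{1/6})+o(1)$ on those coordinates. Backward induction gives
$$\|J(\theta,y)-J(\theta_0,y_0)\|=O(\delta^{1/6})+o(1).$$

Take a finite $\delta$-net and then let $\delta\to0$. This shows that (3) holds uniformly for inputs in a compact set, with both parameter arguments ranging over $\|\theta-\theta_0\|_F\le m^{-1/8}$. Also $v_{\theta_0}\to0$ uniformly on compact sets. Indeed, conditionally on the $W_k$, the function $Bq_L$ is a Gaussian process whose canonical metric is $O(|y-y'|)$.

Let $\mathbf K$ be the training kernel matrix, which is positive definite by Lemma B.1. Let $e_l$ be the residual vector after $l$ steps. Integrate the backpropagation derivative along each step. As long as the iterates stay in the ball above,
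$$v_{\theta_{l+1}}(y)-v_{\theta_l}(y)=-\frac{\eta_0}{nN}\big(K(y,\cdot)+o(1)\big)e_l,\qquad\|\theta_{l+1}-\theta_l\|_F\le Cm^{-1/4}|e_l|.$$
The $o(1)$ is uniform in $l$ and locally uniform in $y$.

The eigenvalues of $\eta_0\mathbf K/(nN)$ lie in $(0,1/2]$. By induction, the residuals decay geometrically and the total path length is $O(m^{-1/4})$, so the iterates stay in the ball. Summing at the training inputs gives $-\frac{\eta_0}{nN}\sum_le_l=\mathbf K^{-1}\mathbf U+o(1)$, where $\mathbf U$ is the label vector. Summing at $y$ then gives $v_{\theta_\infty}(y)=\hat v(y)+o(1)$. ∎

## D Local Structure of the Interpolant

Fix the scales
$$\Lambda=N^{d(d+4)},\qquad\ell=N^{-3}\Lambda^{-2d},\qquad w=\ell^2.$$
Call a quantity *negligible* if it is at most $N^Cn^{-c}$, with $C,c>0$ independent of $\gamma$. Multiplying by a fixed power of $N$ preserves this property. We choose $\gamma_0$ so small that each of the finitely many negligible quantities below is at most $N^{-3}$ for large $n$.

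Fix $j$, put $t=t_j$, and let $|z|\le R$. The local sample spacing $r=(np_t(z))^{-1/d}$ satisfies
$$cn^{-1/d}\le r\le N^Cn^{-1/d}.$$

Write $B_a=B(z,aw)$. Let $\Omega_z$ consist of the points whose images in $\Sigma_j$ lie within geodesic distance $5w$ of the image of $z$. Then $B_5\subset\Omega_z\subset B(z,\tilde O(w))$, and $p_t\asymp p_t(z)$ on $\Omega_z$.

By translating and rescaling fixed smooth functions, choose:

- a cutoff $\zeta_z$ that equals one on $B_3$ and is supported in $B_4$;
- a probability density $\beta_z$ supported in $B_1$.

The *local sample* consists of the triples $(x_i,Y_i,U_i)$ with $x_i=X_{ij}\in\Omega_z$. Let $\mathcal I$ be interpolation at these nodes on slice $j$, with Lagrange functions $\lambda_i$. Define
$$g_z=\sum_i\zeta_z(x_i)U_i\lambda_i,\qquad \|\psi\|_z^2=w^{-d}\sum_{k=0}^2r^{2k}\int_{B_2}|\nabla^k\psi|^2.$$

Call the local sample *regular* if every ball of radius $r\log n$ inside $B_5$ contains between one and $C(\log n)^d$ nodes. Chernoff bounds on a lattice show that regularity fails with probability $n^{-\omega(1)}$, both for this sample and for its Poisson version. Write $\mathsf E$ for expectation under the Poisson version conditioned on regularity.

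An i.i.d. sample restricted to a set of probability $p$ is within total variation $p$ of the corresponding Poisson process (Barbour and Hall, 1984). We use two consequences.

**(P1)** The local sample can be coupled with the sample under $\mathsf E$, with failure probability $\tilde O(w^d)$.

**(P2)** If $\Omega_z\cap\Omega_{z'}=\emptyset$, the joint law of the two local samples is within $\tilde O(w^d)$ of the product of their laws.

**Lemma D.1 (Size and mean).** *We have*
$$\mathsf E\|g_z\|_z^2\lessapprox1,\qquad\mathsf E\|g_z\|_K^2\lessapprox w^dr^{-d-1},\qquad\Big|\mathsf E\int\beta_zg_z-v^*(z,t)\Big|\le h.$$

*Proof.* On a regular sample, Lemma B.2 gives
$$\|\psi\|_z^2\lessapprox r^{d+1}w^{-d}\|\psi\|_K^2\quad\text{whenever }\psi\text{ vanishes at the nodes}.\tag{4}$$
Put $\delta_i=\min(\Delta_i,r)$. Apply (4) to $\mathcal Ia-b$, with $b$ as in (2), and estimate the derivatives of $b$ directly. This gives
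$$\|\mathcal Ia\|_z^2\lessapprox r^{d+1}w^{-d}\sum_i|a_i|^2/\delta_i.\tag{5}$$

For the Poisson process, the probability that a given node has $\delta_i\le a$ is $O((a/r)^d)$. Thus $\sum_i(1+|U_i|^2)/\delta_i$ has mean $\tilde O(w^dr^{-d-1})$. Since $d\ge3$, its second moment is polynomial in $n$. The first two claims follow from (5) and (2).

Given the nodes, the mean of $g_z$ is $\mathcal I(\zeta_zv^*)$. By (4), its distance from $\zeta_zv^*$ in $\|\cdot\|_z$ is negligible. Finally, $\int\beta_zv^*=v^*(z,t)+O(w)$. ∎

**Lemma D.2 (Localization).** *Outside an event of probability $O(N^{-3})$, the quantity $\|f_j-g_z\|_z$ is negligible.*

*Proof.* With probability $1-n^{-\omega(1)}$, all training inputs and labels are $O(\log n)$. Apply (2) in space-time. Take as radii the nearest-neighbor distances within each slice, capped at $n^{-1/d}\le h$. Their reciprocals have mean $O(n^{1/d})$. By Markov's inequality, outside an event of probability $O(N^{-3})$,
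$$\|\hat v\|_K^2\lessapprox N^4n^{1+1/d}.\tag{6}$$
Assume this, and assume that the local sample is regular.

Write $\hat v=\mathcal K_{d+1}\alpha$. Multiply $\zeta_z$ by a time cutoff that equals one at $t_j$ and vanishes at the other grid times, and call the product $\tilde\zeta$. Restrict the identity
$$\tilde\zeta\hat v=\mathcal K_{d+1}(\tilde\zeta\alpha)+[\tilde\zeta,\mathcal K_{d+1}]\alpha$$
to $\Sigma_j$. The first term on the right becomes a kernel expansion on the local nodes, so $\mathcal I$ reproduces it. Call the second term $q$. Lemma B.1 and the trace theorem give
$$\|q\|_{H^{s+1}(\Sigma_j)}\lessapprox w^{-C}\|\hat v\|_K.$$
Since $\mathcal I(\zeta_zf_j)=g_z$, we obtain
$$e:=\zeta_zf_j-g_z=q-\mathcal Iq.$$

Let $\chi$ be a cutoff at scale $w$ that equals one on $B_2$ and is supported in $B_3$. Put $\mathcal A=\mathcal K_d^{-1}$. The function $\chi^2e$ vanishes at the nodes, so it is $K$-orthogonal to $\mathcal Iq$. Using also $\|e\|_K\le\|q\|_K$ and Lemma B.1,
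$$\|\chi e\|_K^2=\big\langle\chi\mathcal Aq+[\mathcal A,\chi]e,\ \chi e\big\rangle\lessapprox w^{-C}\|q\|_{H^{s+1}}\|\chi e\|_{H^{s-1}}.$$

Lemma B.2 on $B_3$ gives $\|\chi e\|_{L^2}\lessapprox r^s\|\chi e\|_K$. Interpolation of norms then gives $\|\chi e\|_{H^{s-1}}\lessapprox r\|\chi e\|_K$. Hence $\|\chi e\|_K\lessapprox w^{-C}r\|\hat v\|_K$. By (4) and (6),
$$\|f_j-g_z\|_z^2\lessapprox w^{-C}r^{d+3}N^4n^{1+1/d},$$
which is at most $N^Cn^{-2/d}$. ∎

By Lemma 2.3, conditionally on the nodes and the $Y_i$,
$$g_z(x)\sim\mathcal N(\bar g(x),S(x)^2I),\qquad S(x)^2=\sigma_t^2\sum_i\zeta_z(x_i)^2\lambda_i(x)^2,$$
where $\bar g$ denotes the conditional mean.

**Lemma D.3 (Gaussian component).** *There is $\varsigma=(\log n)^{-C}$ such that $S^2\ge2\varsigma^2$ on $B_2$ for every regular sample.*

*Proof.* Let $\phi$ be a bump of height one at $x$, with radius $a=r(\log n)^{C'}$. Some node lies within $r\log n$ of $x$, and $\phi-\mathcal I\phi$ vanishes there. By (1) and (2),
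$$|1-\mathcal I\phi(x)|^2\lessapprox r/a.$$
For large $C'$, this gives $\sum_i\phi(x_i)\lambda_i(x)\ge1/2$. The sum has $\tilde O(1)$ terms, all with $\zeta_z(x_i)=1$. Apply Cauchy–Schwarz. ∎

We now define **the law $Q_{j,z}$**. It is the law under $\mathsf E$ of
$$V(x)=\bar g(x)+\sqrt{S(x)^2-\varsigma^2}\,G,$$
where $x\sim\beta_z$ and the standard Gaussian $G$ are independent of each other and of the sample. Thus $g_z(x)$ has law $Q_{j,z}*\mathcal N(0,\varsigma^2I)$. Lemma D.1 proves property 1 of Proposition 5.2.

**Lemma D.4 (Continuity).** *Property 2 of Proposition 5.2 holds.*

*Proof.* Put $\varrho=|z-z'|$. By the second-moment bound, we may assume $\varrho\le(\log n)^{-C}$ for a large $C$.

Take the plane rotation of $\Sigma_j$ that carries the image of $z$ to that of $z'$. In Euclidean coordinates it is a bijection $O:\Omega_z\to\Omega_{z'}$, with
$$O(z)=z',\qquad\nabla O=I+\tilde O(\varrho).$$
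Put $\varpi(x)=|u(x,t)|/|u(O(x),t)|=1+\tilde O(\varrho)$. Since $\kappa$ is rotation invariant, $\tilde g=\varpi\cdot(g_{z'}\circ O)$ is the minimum-norm interpolant at the pulled-back nodes, with labels multiplied by $\varpi$.

Use the marks $(Y_i,G_i')$ of Lemma 2.3. The local Poisson process at $z$ and the pulled-back process at $z'$ have marked intensities whose ratio is $1+\tilde O(\varrho)$. Couple them as $\mathcal D\cup\mathcal E$ and $\mathcal D\cup\mathcal E'$, where $\mathcal D$ has the minimum of the two intensities. Then $\mathcal D$ is a thinning of each, with deletion probabilities $\tilde O(\varrho)$. On $\mathcal D$, the two labels, including their cutoff factors, differ by $\tilde O(\varrho)(1+|U_i|)$.

We may restrict to the event that $\mathcal D$ and both original samples are regular. Its complement has probability $n^{-\omega(1)}$. By the second-moment bound in the proof of Lemma D.1, this restriction changes the expectations in question by $n^{-\omega(1)}$.

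Pass from $g_z$ to $\tilde g$ by deleting $\mathcal E$, changing the labels, and adding $\mathcal E'$. Lemma B.3 and (4) control the first and last operations, and (5) controls the middle one. Removing the factor $\varpi$ as well, we get
$$\mathbb E\,w^{-d}\int_{B_1}|g_z-g_{z'}\circ O|^2\lessapprox\varrho.$$

Condition on all positions and all marks $Y_i$. The two values being compared are isotropic Gaussians. Their mean squared distance is therefore at least $|\bar g-\bar g'|^2+d(S-S')^2$, where primes denote the quantities for $z'$ evaluated at $O(x)$. The function $\sqrt{S^2-\varsigma^2}$ is $\sqrt2$-Lipschitz when $S^2\ge2\varsigma^2$. Using the same $G$ in both constructions gives
$$\mathbb E\int\beta_z|V-V'|^2\lessapprox\varrho.$$
Cauchy–Schwarz now gives $\mathbb E\int\beta_z|\phi(V)-\phi(V')|\lessapprox\varrho^{1/2}$.

Finally, $\beta_z$ and the pull-back of $\beta_{z'}$ differ by $\tilde O(\varrho)w^{-d}$ on $B_2$ and vanish elsewhere. By Lemma D.1, changing this weight costs $\tilde O(\varrho)$. ∎

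Let $\omega$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $d\times d$ matrices with the Frobenius norm, put
$$\Theta(\mathsf M)=\omega(|\mathsf M|/\Lambda)\big(1-\omega(2\Lambda|\det\mathsf M|)\big).$$
This function equals one when $|\mathsf M|\le\Lambda$ and $|\det\mathsf M|\ge1/\Lambda$. On its support, $|\det\mathsf M|\ge1/(2\Lambda)$ and $|\mathsf M^{-1}|\lesssim\Lambda^d$. Both $\Theta$ and $\Theta(\mathsf M)\mathsf M^{-1}$ have size and Lipschitz constant $O(\Lambda^{2d})$.

**Lemma D.5 (Expansion).** *With $\mathsf M=r\nabla f_j+(r/h)I=(r/h)\nabla F_j$,*
$$\mathbb E\int\beta_z(1-\Theta(\mathsf M))\lessapprox N^{-2}.$$

*Proof.* By Lemma D.2, (P1) and the Lipschitz bound on $\Theta$, it suffices to treat $\mathsf M^\circ=r\nabla g_z+(r/h)I$ under $\mathsf E$. Lemma D.1 bounds the contribution of $|\mathsf M^\circ|>\Lambda$. It remains to bound the determinant below.

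Cover $B_1$, with bounded overlap, by balls $B(x_0,Nr)$ with $x_0\in B_1$. For each of them choose a vector-valued cutoff $\phi$ of $(x-x_0)/r$. It equals that function on the ball, is supported in the doubled ball, and satisfies $|\phi|\lesssim N$ and $\|\phi\|_K^2\lessapprox N/r$. Lemma B.2 gives
$$\int_{B(x_0,Nr)}|r\nabla\mathcal I\phi-I|^2\lessapprox Nr^d.$$
So $|r\nabla\mathcal I\phi-I|\le1/2$ outside a fraction $\tilde O(N^{1-d})\le\tilde O(N^{-2})$ of the ball. At each remaining point $x$, every unit vector $\xi$ satisfies
$$\tfrac14\le\Big|\sum_i\phi(x_i)\,r\nabla\lambda_i(x)\cdot\xi\Big|^2\lessapprox N^{d+2}\sum_i\zeta_z(x_i)^2\big(r\nabla\lambda_i(x)\cdot\xi\big)^2.$$

Condition on the nodes and the $Y_i$. The rows of $\mathsf M^\circ(x)$ are then independent Gaussians with covariance at least $N^{-d-2}(\log n)^{-C}I$. The absolute determinant is the product of the distances from each row to the span of the preceding rows. Each distance exceeds $N^{-2-(d+2)/2}(\log n)^{-C}$, except with probability $O(N^{-2})$. Their product then exceeds $1/\Lambda$. ∎

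## E One Euler Step

Let $k_\ell$ be the density of $\mathcal N(0,\ell^2I)$.

**Lemma E.1 (Expansion smooths).** *For $|z|\le R$,*
$$\mathbb E\big\|(F_j)_\#\beta_z-((F_j)_\#\beta_z)*k_\ell\big\|\lessapprox N^{-2}.$$

*Proof.* Write $F=F_j$. This map is locally Lipschitz and belongs to $H^2_{\rm loc}$. For a smooth $\psi$ with $|\psi|\le1$, the chain rule gives
$$\int(\partial_i\psi)(F)\,\Theta(\mathsf M)\beta_z=\frac rh\int\nabla(\psi\circ F)\cdot\Theta(\mathsf M)\mathsf M^{-1}e_i\,\beta_z.$$
Integrating by parts bounds this by
$$C\frac rh\Lambda^{2d}\Big(\frac1w+r\int\beta_z|\nabla^2f_j|\Big)\lesssim\frac{\Lambda^{2d}}h(1+\|f_j\|_z).$$
Thus $F_\#(\Theta(\mathsf M)\beta_z)$ has a density of bounded variation, with this bound on the total mass of its gradient. Convolution with $k_\ell$ moves it by at most $C\ell$ times that amount. Consequently,
$$\|F_\#\beta_z-(F_\#\beta_z)*k_\ell\|\lesssim\int\beta_z(1-\Theta(\mathsf M))+N^{-2}(1+\|f_j\|_z).$$
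The left side is always at most two. Apply Lemmas D.1, D.2 and D.5, together with (P1). ∎

*Proof of property 3 in Proposition 5.2.* Let $P_j(z,\cdot)$ be the transition law of the chain, and let $m_j=\int_{|z|>R}\rho_j$. Each $\rho_j$ is deterministic. It is either $\pi_0$ or a convolution with $\mathcal N(0,h^2\varsigma^2I)$. Hence
$$\|\rho_j\|_\infty\lessapprox N^d,\qquad\|\nabla\rho_j\|_1\lessapprox N.$$
We claim that
$$\mathbb E\|(F_j)_\#\rho_j-\rho_{j+1}\|\le\tilde O(N^{-2})+m_j.\tag{7}$$

Replacing $\rho_j$ by $\int\rho_j(z)\beta_z\,dz$ costs $\tilde O(wN)$. Discarding the centers with $|z|>R$ costs $m_j$.

For the remaining centers, let $H_z$ be the density of $z+hg_z(x)+\ell G$ given the training set, where $x\sim\beta_z$. It depends only on the local sample. Translating $k_\ell$ by $a$ changes it by $O(|a|/\ell)$ in $L^1$. Lemmas E.1 and D.2 therefore give
$$\mathbb E\|(F_j)_\#\beta_z-H_z\|\lessapprox N^{-2}+w/\ell.$$
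By (P1) and the Gaussian component of $P_j$,
$$\|\mathbb EH_z-P_j(z,\cdot)\|\lessapprox w^d+\ell N.$$

It remains to bound the fluctuation
$$\Xi=\int_{|z|\le R}\rho_j(z)(H_z-\mathbb EH_z)\,dz.$$
We always have $0\le\langle H_z,H_{z'}\rangle_{L^2}\lesssim\ell^{-d}$. The pairs of centers whose sets $\Omega_z,\Omega_{z'}$ intersect have $\rho_j\otimes\rho_j$-mass $\tilde O(N^dw^d)$. For all other pairs, (P2) bounds the covariance by $\tilde O(w^d\ell^{-d})$. Thus
$$\mathbb E\|\Xi\|_2^2\lessapprox N^d(w/\ell)^d=N^d\ell^d.$$
Cauchy–Schwarz bounds the expected $L^1$ norm of $\Xi$ on $B(0,N)$ by $\tilde O(N^d\ell^{d/2})\le\tilde O(N^{-2})$. Outside that ball, the second moment of $P_j(z,\cdot)$ and the bound on $\mathbb EH_z-P_j(z,\cdot)$ give $\tilde O(N^{-2})$. This proves (7).

Let $\hat\pi_j$ be the law of $Z_j$ given the training set. For every training set, push-forward contracts total variation, so
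$$\|\hat\pi_{j+1}-\rho_{j+1}\|\le\|\hat\pi_j-\rho_j\|+\|(F_j)_\#\rho_j-\rho_{j+1}\|.$$
Take expectations and sum (7). Since $\sum_{j<N}m_j=1-\|\rho_N\|$, property 3 follows. ∎

## F End-to-End Guarantees

*Proof of Proposition 5.3.* Tile space by cubes of side $a=N^{-1/3}$. The cubes with centers outside $B(0,2\sqrt{d\log N})$ have total $\pi_0$-mass $O(1/N)$. On every other cube, the conditional law of $\pi_0$ is within $\tilde O(a)$ of uniform.

It therefore suffices to start the chain uniformly on one such cube, with center $x_0$. We compare its terminal law with the image of this uniform law under $\Phi=\Phi_{0,1}$.

**Step 1: the chain stays near the exact trajectory.** Put $x_j=\Phi_{0,t_j}(x_0)$ and $D_j=\bar X_j-x_j$. Until the chain is killed, property 1 gives
$$D_{j+1}=D_j+h\big(v^*(\bar X_j,t_j)-v^*(x_j,t_j)\big)+h\xi_j+\tilde O(h^2).$$
The $\xi_j$ are martingale differences with conditional second moments $\tilde O(1)$. For the process stopped on leaving $B(0,R)$, the inequalities of Doob and Gronwall give
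$$\mathbb E\max_j|D_j|^2\lessapprox a^2+h\lesssim N^{-2/3}.\tag{8}$$
Killing requires some $|D_j|>1$, so it has probability $\tilde O(N^{-2/3})$.

**Step 2: a chain with frozen noise.** Let $T_j=\nabla\Phi_{t_j,t_{j+1}}(x_j)$. Define a reference chain whose step from $x$ is
$$x_{j+1}+T_j(x-x_j)+h\big(V_j'-v^*(x_j,t_j)\big)+h\varsigma G_j,$$
with independent $V_j'\sim Q_{j,x_j}$. For a measurable $\varphi$ with $|\varphi|\le1$, let $\varphi_j(x)$ be the expected terminal value of $\varphi$ when this chain starts from $x$ at time $j$.

Put $\psi_j(x)=\mathbb E\varphi_{j+1}(x+h\varsigma G)$ and $k=N-j$. Products of consecutive $T_i$ are derivatives of the flow, so they and their inverses are bounded. The accumulated Gaussian noise thus has covariance at least $ckh^2\varsigma^2I$. It follows that
$$h\|\nabla\psi_j\|_\infty\lessapprox k^{-1/2},\qquad h^2\|\nabla^2\psi_j\|_\infty\lessapprox k^{-1}.\tag{9}$$

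Let $|x|\le R$ and $D=x-x_j$. The second derivative of $\Phi_{t_j,t_{j+1}}$ is $O(h)$. The reference step can therefore be written as $x+h(V_j'+b)+h\varsigma G_j$, where
$$b=v^*(x,t_j)-v^*(x_j,t_j)+\tilde O(|D|^2+h).$$
Consequently,
$$P_j\varphi_{j+1}(x)-\varphi_j(x)=\int\psi_j(x+hv)\,Q_{j,x}(dv)-\int\psi_j(x+hv+hb)\,Q_{j,x_j}(dv).$$

Expand $\psi_j$ to first order at $x$. By property 1, the two displacement means differ by $\tilde O(h(|D|^2+h))$. By (9), the remainder, viewed as a function of $v$, is $\tilde O(1/k)$ times a function allowed in property 2. Shifting its argument by $b$ costs $\tilde O(|b|/k)$. Since $|D|\lessapprox1$, we obtain
$$|P_j\varphi_{j+1}(x)-\varphi_j(x)|\lessapprox\frac{|D|^2+h}{\sqrt k}+\frac{|D|^{1/2}+h}{k}.$$

Telescope along the original chain, and assign the value zero to killed paths. Using (8),
$$|\mathbb E\varphi(\bar X_N)-\mathbb E\varphi_0(\bar X_0)|\lessapprox N^{-2/3}+\sum_{k=1}^N\Big(\frac{N^{-2/3}}{\sqrt k}+\frac{N^{-1/6}}k\Big)\lessapprox N^{-1/6}.$$

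**Step 3: removing the frozen noise.** The reference chain ends at
$$\Phi(x_0)+\nabla\Phi(x_0)(\bar X_0-x_0)+\mathcal N_0,$$
where $\mathcal N_0$ is independent of $\bar X_0$ and $\mathbb E|\mathcal N_0|\lessapprox\sqrt h$. Without $\mathcal N_0$, this point is uniform on a parallelepiped with side lengths of order $a$ and bounded distortion. Removing $\mathcal N_0$ therefore changes its law by $\tilde O(\sqrt h/a)=\tilde O(N^{-1/6})$.

Replacing the affine map by $\Phi$ changes the density by a factor $1+O(a)$ and moves the boundary by $O(a^2)$. This costs a further $O(a)$ in total variation. Take the supremum over $\varphi$ and average over the starting cubes. Since $\Phi_\#\pi_0=\pi_1$, the proposition follows. ∎

*Proof of Theorem 4.1.* Fix $j$ and $|z|\le1$. Here $r\asymp n^{-1/d}$, and the norm comparisons in Appendix B involve only constants.

By (1) and (2), the Lagrange functions satisfy
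$$|\lambda_i(x)-1|^2\lesssim|x-x_i|/\Delta_i.$$
Fix $x\in B_1$ and a sufficiently small constant $c_1>0$. With Poisson probability bounded below, $B(x,r)$ contains exactly one node, and that node lies in $B(x,c_1r)$. On this event $\lambda_i(x)\ge1/2$, so $S(x)\ge\sigma_t/2$. Gaussian anti-concentration gives
$$\mathsf E\,T_z\ge c,\qquad T_z:=\int\beta_z\min\big(1,|g_z-v^*(\cdot,t_j)|^2\big).$$

By (P1) and (P2), the integral $\int_{|z|\le1}T_z\,dz$ has mean bounded below and variance $\tilde O(w^d)$. By Lemma D.2, replacing $g_z$ with $f_j$ changes this integral by $O(N^{-3})$ in expected absolute value. Hence, with probability $1-O(N^{-3})$,
$$\int_{B(0,2)}|f_j-v^*(\cdot,t_j)|^2\ge c.$$

For the Jacobian, $\Theta(\mathsf M)>0$ implies
$$|\nabla f_j|\ge r^{-1}(2\Lambda)^{-1/d}-\sqrt d\,N\ge n^{1/(2d)},$$
by the choice of $\gamma_0$. Integrate Lemma D.5 over $|z|\le1$ and apply Markov's inequality. With probability $1-\tilde O(N^{-2})$, this lower bound holds on a subset of $B(0,2)$ whose measure is bounded below.

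Finally, $p_{t_j}\ge c$ on $B(0,2)$. A union bound over $j$ completes the proof. ∎
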